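\documentclass[a4paper,12pt,twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title[$D$-optimal Corner Designs for Hierarchical Poisson Regression]{$D$-optimal Corner Designs for Poisson Regression with Hierarchical Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Poisson regression model with interactions, the corner design spends one setting on each term of the model and activates there just the variables of that term.
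We determine all hierarchical models in which this design is locally $D$-optimal on the non-negative orthant at vanishing or weakly synergetic interaction effects.
These are the models in which every minimal omitted interaction involves at most four variables.
Thus interactions of any order may be present, but the design is not optimal for five variables with all interactions up to third order.
The proof represents the model by random thinning of a bounded set function, which reduces the equivalence theorem to two inequalities in one variable.
For binary predictors the method yields the exact range of main effects for which the corner design is optimal under all synergy effects.
\end{abstract}

\maketitle

\section{Introduction}

When counts are observed under the joint action of several agents, or of several sources of difficulty in a test item, they are commonly described by Poisson regression.
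Unless the number of variables is very small, the experimenter will keep some of the possible interactions in the model and omit the others.
The selection is usually hierarchical, so that an interaction is accompanied by all of its lower-order terms.
In linear models this choice has little bearing on the design, since product-type designs are $D$-optimal for hierarchical interaction structures (Schwabe \cite{Schw98}).
In Poisson regression, settings with many active variables may produce very few counts, and the optimal design depends strongly on the selection.

For a single variable, optimal designs go back to Ford, Torsney and Wu \cite{FTW92}.
Wang et al.\ \cite{WMSY06} computed designs for two variables, and Russell et al.\ \cite{RWLE09} proved that in the absence of interactions the origin and one setting on each axis are optimal in any dimension (see also Schmidt and Schwabe \cite{SS17}).
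Freise, Graßhoff, Röttger and Schwabe \cite{FGRS} solved the two-dimensional problem with a synergetic interaction of any strength.
On the orthant in higher dimensions they treated three models at vanishing interaction effects, namely those containing all products of at most two, of at most three, or of any number of distinct variables.
Each time the optimal design has one support point for every term of the model, and they remark that this pattern extends to interactions of higher order.
The same design occurs for binary predictors.
There Graßhoff, Holling and Schwabe \cite{GHS20} characterized its optimality in the main effects model by conditions on pairs of predictors.
Kahle, Oelbermann and Schwabe \cite{KOS16}, who call it the corner design, described its region of optimality under interactions up to a fixed order by one inequality for each setting outside the support.

In this paper we ask which hierarchical models have a $D$-optimal corner design on the orthant.
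The answer depends only on the interactions which are omitted although all of their lower-order terms are present.
At vanishing or sufficiently weak synergy effects, the corner design is optimal if and only if none of these involves five or more variables, and then it is the only optimal design.
No symmetry is required, and neither the number of variables nor the order of the included interactions is restricted.
Among the models with all products of at most $d$ variables, the cases established in \cite{RWLE09} and \cite{FGRS} turn out to be the only ones in which the pattern holds.
For binary predictors we extend the criterion of \cite{GHS20} for Poisson counts to every hierarchical model.

Sections~\ref{s:model} and \ref{s:information} fix the models and the design problem.
The characterization is given in Section~\ref{s:main}, and binary predictors are the subject of Section~\ref{s:binary}.
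In Section~\ref{s:discussion} we comment on the models in which the corner design fails.
Proofs are collected in the Appendix, and none of them relies on computer algebra.

\section{Model Specification}\label{s:model}

Let $\bx=(x_1,\dots,x_k)$ be a vector of non-negative explanatory variables, and call $x_j$ active if $x_j>0$.
For $S\subseteq\{1,\dots,k\}$ we write $\bx^S=\prod_{j\in S}x_j$, with $\bx^\emptyset=1$, and we denote the indicator vector of $S$ by $\one_S$.
A hierarchical model is specified by a family $\Delta$ of subsets of $\{1,\dots,k\}$ which contains all singletons and is closed under taking subsets.
An observation at $\bx$ has a Poisson distribution with intensity
\[
\lambda(\bx)=\exp(\bff(\bx)^\top\bbeta)=\exp\Big(\sum_{S\in\Delta}\beta_S\,\bx^S\Big),
\qquad \bff(\bx)=(\bx^S)_{S\in\Delta},
\]
so that there are $p=|\Delta|$ parameters.
We write $\beta_0$ for the intercept and $\beta_j$ for the main effects.
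As in \cite{FGRS} we assume throughout that $\beta_j<0$ and that the interactions are synergetic or vanish, $\beta_S\le0$ for $|S|\ge2$.
An interaction with nominal value $0$ is still a part of the model and has to be estimated.

A set $C\notin\Delta$ all of whose proper subsets belong to $\Delta$ will be called a \emph{minimal omitted interaction}.
In combinatorial language it is a minimal non-face of the simplicial complex $\Delta$.
Every set outside $\Delta$ contains such a set.
We put
\[
m(\Delta)=\max\{|C|;\ C\text{ is a minimal omitted interaction}\},
\]
and $m(\Delta)=0$ for the complete model, in which nothing is omitted.
For example, let $\Delta_{k,d}=\{S;\ |S|\le d\}$ be the model with all interactions up to order $d-1$.
Then $m(\Delta_{k,d})=d+1$ for $d<k$.
In general $m(\Delta)\le 1+\max_{S\in\Delta}|S|$, but $m(\Delta)$ can be much smaller.
If only the multiples of some given products of four variables are removed from the complete model, then $m(\Delta)=4$, however large the remaining terms are.

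\section{Information and Design}\label{s:information}

We work with approximate designs $\xi$, that is, finitely supported probability measures on a design region $\cX$.
Unless stated otherwise $\cX=[0,\infty)^k$.
A design is locally $D$-optimal at $\bbeta$ if its information matrix
\[
\bM(\xi)=\int\lambda(\bx)\bff(\bx)\bff(\bx)^\top\,\xi(\mathrm{d}\bx)
\]
has maximal determinant.
For non-singular $\bM(\xi)$ we use the normalized sensitivity function
\[
\varphi(\bx;\xi)=\lambda(\bx)\bff(\bx)^\top\bM(\xi)^{-1}\bff(\bx)/p .
\]
The Kiefer--Wolfowitz equivalence theorem (\cite{KW60}, see also Silvey \cite{Silv80}) states that $\xi$ is $D$-optimal if and only if $\varphi(\bx;\xi)\le1$ on $\cX$.
In that case every $D$-optimal design has the information matrix $\bM(\xi)$ and is supported by settings with $\varphi(\bx;\xi)=1$.

Suppose that $\xi$ is minimally supported, with settings $\bx_S$ and weights $w_S$, $S\in\Delta$, and that the square matrix $\mathbf{F}$ with rows $\bff(\bx_S)^\top$ is non-singular.
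Then
\begin{equation}\label{eq:det}
\det\bM(\xi)=(\det\mathbf{F})^2\prod_{S\in\Delta}w_S\lambda(\bx_S),
\end{equation}
and the unique best weights on this support are $w_S=1/p$.
With these weights
\begin{equation}\label{eq:sens}
\varphi(\bx;\xi)=\sum_{S\in\Delta}\frac{\lambda(\bx)}{\lambda(\bx_S)}\,L_S(\bx)^2 ,
\end{equation}
where $L_S(\bx)$ are the entries of $(\mathbf{F}^\top)^{-1}\bff(\bx)$.
Thus $L_S$ is the Lagrange polynomial in the span of $\bff$ which equals $1$ at $\bx_S$ and $0$ at the other support points.
In particular, if $\varphi(\bx;\xi)<1$ outside the support, then $\xi$ is the unique $D$-optimal design.

\section{Optimal Designs}\label{s:main}

Let $\cX_S$ be the relatively open face of the orthant on which exactly the variables in $S$ are active.
The optimal designs on the orthant found in \cite{RWLE09} and \cite{FGRS} all lie in the class $\Xi_\Delta$ of designs with one support point in each $\cX_S$, $S\in\Delta$, and no others.
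Within this class the faces can be optimized separately, as in the two-dimensional case \cite[Lemma~4.2]{FGRS}.

\begin{lemma}\label{l:class}
For each $S\in\Delta$ the function $(\bx^S)^2\lambda(\bx)$ has a unique maximizer $\bx_S$ on $\cX_S$.
It depends continuously on $\bbeta$ and is the only solution in $\cX_S$ of
\begin{equation}\label{eq:nodes}
\sum_{T:\ j\in T\subseteq S}|\beta_T|\,\bx^T=2,\qquad j\in S.
\end{equation}
The design $\xi_{\Delta,\bbeta}$ with weights $1/p$ at these settings is the unique locally $D$-optimal design within $\Xi_\Delta$.
\end{lemma}

We call $\xi_{\Delta,\bbeta}$ the \emph{corner design}.
For vanishing interactions the active coordinates of $\bx_S$ are $2/|\beta_j|$.
It remains to decide when this design is optimal among all designs.

\subsection{Standardized Case}\label{s:standard}

In this subsection the intercept and all interaction effects are $0$.
Hence $\lambda(\bx)=\prod_j\theta_j^{x_j}$ with $\theta_j=\exp(\beta_j)$.
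Let $\xi_\Delta$ be the uniform design on the settings $\one_S$, $S\in\Delta$.
This is the corner design for $\beta_1=\dots=\beta_k=-2$, which we take as standard values.
The first two lemmas do not use these values and will serve again in Section~\ref{s:binary}.

The Lagrange polynomials of $\xi_\Delta$ are alternating sums over $\Delta$, and for a general model there is no symmetry to locate the maximum of \eqref{eq:sens}.
We therefore encode the model in a different way.
Fix $\br=(r_1,\dots,r_k)\in(0,1)^k$ and thin a set $T$ at random by keeping each $j\in T$ independently with probability $r_j$.
We look for a set function $z$ whose expected value after thinning is the indicator $\chi$ of $\Delta$,
\begin{equation}\label{eq:thin}
\chi(T)=\sum_{W\subseteq T}\br^W(1-\br)^{T\setminus W}z(W),\qquad T\subseteq\{1,\dots,k\}.
\end{equation}
This function is bounded by $1$ as soon as every minimal omitted interaction survives the thinning with probability at least $1/2$, that is,
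\begin{equation}\label{eq:half}
\br^C\ge 1/2\qquad\text{for every minimal omitted interaction }C .
\end{equation}

\begin{lemma}\label{l:thin}
The equations \eqref{eq:thin} have a unique solution $z$.
Under \eqref{eq:half} it satisfies $|z(W)|\le1$ for all $W$.
If all inequalities in \eqref{eq:half} are strict, then $|z(W)|<1$ for $W\notin\Delta$.
\end{lemma}

Nothing else about $\Delta$ is needed to bound the sensitivity by a product of one-dimensional terms.
Define
\[
h_j(x,s)=\theta_j^{x}\big((1-sx)^2+s^2x^2/\theta_j\big).
\]
For $s=1$ this is the sensitivity of the uniform design on $\{0,1\}$ in the $j$th marginal model.

\begin{lemma}\label{l:product}
Under \eqref{eq:half}, for all $\bx\in[0,\infty)^k$,
\begin{equation}\label{eq:product}
\varphi(\bx;\xi_\Delta)\le\prod_{j=1}^k\max\{h_j(x_j,1),\,h_j(x_j,1-2r_j)\}.
\end{equation}
If all inequalities in \eqref{eq:half} are strict, then \eqref{eq:product} is strict on every $\cX_U$ with $U\notin\Delta$.
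\end{lemma}

\begin{lemma}\label{l:onedim}
Let $\beta_j=-2$, $r_j=0.845$ and $x\ge0$.
Then $h_j(x,1)\le1$ with equality only for $x\in\{0,1\}$, and $h_j(x,1-2r_j)\le1$ with equality only for $x=0$.
\end{lemma}

Since $0.845^4>1/2>0.845^5$, these lemmas cover minimal omitted interactions of up to four variables.
Larger ones do in fact destroy optimality.

\begin{lemma}\label{l:five}
Let $\beta_1=\dots=\beta_k=-2$, and let $C$ be a minimal omitted interaction with $|C|\ge5$.
Then $\varphi(t\one_C;\xi_\Delta)>1$, where $t=0.85$ if $|C|=5$ and $t=1$ if $|C|\ge6$.
\end{lemma}

If $m(\Delta)\le4$, Lemmas~\ref{l:product} and \ref{l:onedim} give $\varphi(\bx;\xi_\Delta)\le1$ on the orthant.
Equality forces $\bx=\one_U$ for some $U$ by Lemma~\ref{l:onedim}, and then $U\in\Delta$ by Lemma~\ref{l:product}.
Hence
\begin{equation}\label{eq:strict}
\varphi(\bx;\xi_\Delta)<1\qquad\text{outside the support of }\xi_\Delta .
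\end{equation}
Together with Lemma~\ref{l:five} and the equivalence theorem this proves our main result.

\begin{thm}\label{t:main}
Let $\Delta$ be a hierarchical model, let $\beta_1=\dots=\beta_k=-2$, and let all interaction effects be $0$.
The design $\xi_\Delta$ with weights $1/p$ at the settings $\one_S$, $S\in\Delta$, is locally $D$-optimal on $[0,\infty)^k$ if and only if $m(\Delta)\le4$.
In that case it is the unique locally $D$-optimal design.
\end{thm}

\begin{cor}\label{c:order}
For $\Delta=\Delta_{k,d}$, $1\le d\le k$, and parameters as in Theorem~\ref{t:main}, the corner design is locally $D$-optimal if and only if $d\le3$ or $d=k$.
\end{cor}

In Corollary~\ref{c:order}, optimality is due to \cite{RWLE09} for $d=1$ and to \cite[Theorems~5.1, 5.2 and 5.4]{FGRS} for $d=k$, $d=2$ and $d=3$.
Note that optimality is not monotone in the model.
Among all hierarchical models in at most five variables there is exactly one exception, namely $\Delta_{5,4}$ with its $31$ parameters.
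The corner design becomes optimal when the missing product of five variables is added to this model, and also when any one product of four variables is removed.

\subsection{General Case}\label{s:general}

For arbitrary $\bbeta$ we measure the strength of the synergy effects by
\[
\rho_S=-\beta_S\Big/\prod_{j\in S}|\beta_j|\ \ge0,\qquad S\in\Delta,\ |S|\ge2 .
\]
The substitution $\tilde x_j=|\beta_j|x_j/2$ turns the main effects into $-2$ and the interaction effects into $-2^{|S|}\rho_S$.
It preserves all faces $\cX_S$ and, like a change of $\beta_0$, multiplies $\det\bM(\xi)$ by a factor which does not depend on the design.
So Theorem~\ref{t:main} transfers to all $\beta_0$ and all negative main effects.
Moreover, the characterization persists under weak synergy, although the support points then move according to \eqref{eq:nodes}.

\begin{thm}\label{t:general}
For every hierarchical model $\Delta$ there is an $\varepsilon>0$ such that the following holds on $[0,\infty)^k$ whenever $\beta_1,\dots,\beta_k<0$ and all $\rho_S\in[0,\varepsilon]$.
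\\
(a) If $m(\Delta)\le4$, then $\xi_{\Delta,\bbeta}$ is the unique locally $D$-optimal design at $\bbeta$.
\\
(b) If $m(\Delta)\ge5$, then no design in $\Xi_\Delta$ is locally $D$-optimal at $\bbeta$.
\end{thm}

\section{Binary Predictors}\label{s:binary}

Now let $\cX=\{0,1\}^k$.
Here the corner design is $\xi_\Delta$ for all parameter values, and the main effects can no longer be scaled away.
With the thinning probabilities $r_j=1/(1+\exp(\beta_j))$, condition \eqref{eq:half} becomes necessary as well as sufficient, and it covers synergy effects of any strength.

\begin{thm}\label{t:binary}
For a hierarchical model $\Delta$ on $\cX=\{0,1\}^k$ and given main effects $\beta_1,\dots,\beta_k$ the following statements are equivalent.
\\
(a) $\xi_\Delta$ is locally $D$-optimal when all interaction effects are $0$.
\\
(b) $\xi_\Delta$ is the unique locally $D$-optimal design for every choice of interaction effects $\beta_S\le0$.
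\\
(c) Every minimal omitted interaction $C$ satisfies
\[
\prod_{j\in C}(1+\exp(\beta_j))\le2 .
\]
\end{thm}

In the main effects model, (c) is the pairwise condition of \cite[Theorem~1]{GHS20} for Poisson counts.
In $\Delta_{k,d}$ with $d<k$ and equal main effects it reads
\[
\exp(\beta_1)\le2^{1/(d+1)}-1 ,
\]
regardless of the number of predictors.
For $\Delta_{k,d}$ the description in \cite[Theorem~3.3]{KOS16} has one inequality for each set of more than $d$ predictors.
Theorem~\ref{t:binary} shows that at vanishing interactions the sets of size $d+1$ suffice.
This is compatible with \cite[Example~3.4]{KOS16}, where a larger set is needed at a particular non-zero value of the interactions and the main effects violate (c).

\section{Discussion}\label{s:discussion}

We have shown that the optimality of the corner design at vanishing or weak synergy can be read off from the minimal omitted interactions.
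The design region need not be unbounded for this.
By \eqref{eq:nodes} all support points lie in $\prod_j[0,2/|\beta_j|]$, and so do the rescaled settings of Lemma~\ref{l:five}.
Theorems~\ref{t:main} and \ref{t:general} therefore hold on every subset of the orthant which contains this box.

The first failure is hard to detect.
In the standardized case with $m(\Delta)=5$ the corner design is still optimal on the grid $\{0,1\}^k$ by Theorem~\ref{t:binary}, because $(1+e^{-2})^5<(8/7)^5<2$.
Every optimal design on the orthant must then use a level which does not occur in the optimal one-dimensional design.
At the setting of Lemma~\ref{l:five} the sensitivity is only about $1.002$.
For interactions of high order, however, the loss becomes substantial.
We express it by the $D$-efficiency
$\mathrm{eff}_D(\xi)=(\det\bM(\xi)/\sup_\eta\det\bM(\eta))^{1/p}$.

\begin{lemma}\label{l:eff}
Let $0<\delta<1/2$ and $\Delta=\Delta_{k,\lfloor\delta k\rfloor}$, with parameters as in Theorem~\ref{t:main}.
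Then
\[
\limsup_{k\to\infty}\ \mathrm{eff}_D(\xi_\Delta)^{1/k}\le\Big(1+\frac{\delta e^{-2}}{1-\delta}\Big)^{-(1-2\delta)}<1 .
\]
\end{lemma}

Some questions are left open.
For $m(\Delta)\ge5$ we have not determined the optimal design, and we have not excluded that it is minimally supported but lies outside $\Xi_\Delta$.
The bound $\varepsilon$ in Theorem~\ref{t:general} comes from a compactness argument and depends on $\Delta$, and strong synergy on the orthant is not treated here.
Finally, Lemma~\ref{l:product} gives sufficient conditions also for shorter intervals and for a mixture of binary and continuous variables.
It would be of interest to know whether optimality in those cases can still be decided on each minimal omitted interaction separately.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:class}]
For a design in $\Xi_\Delta$ the entry $\bx_S^T$ of $\mathbf{F}$, that is, the monomial $\bx^T$ evaluated at $\bx_S$, vanishes unless $T\subseteq S$.
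If $\Delta$ is ordered by cardinality, $\mathbf{F}$ is triangular with positive diagonal, and \eqref{eq:det} becomes
\[
\det\bM(\xi)=\prod_{S\in\Delta}w_S\,(\bx_S^S)^2\lambda(\bx_S).
\]
The weights and the individual settings can thus be optimized separately.
For $S\neq\emptyset$ put $x_j=\exp(u_j)$, $j\in S$.
Up to the constant $\beta_0$, the logarithm of $(\bx^S)^2\lambda(\bx)$ on $\cX_S$ equals
\[
2\sum_{j\in S}u_j-\sum_{\emptyset\ne T\subseteq S}|\beta_T|\exp\Big(\sum_{j\in T}u_j\Big).
\]
All terms are concave, and the main effects make the Hessian negative definite.
The function is bounded above by $\sum_{j\in S}(2u_j-|\beta_j|\exp(u_j))$, which tends to $-\infty$ as $\|\mathbf{u}\|\to\infty$.
Hence it has exactly one critical point, and this is its maximizer.
The equations for the critical point are \eqref{eq:nodes}, and continuity in $\bbeta$ follows from the implicit function theorem.
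\end{proof}

In the next two proofs we identify subsets with their indicator vectors and set functions with vectors in $\mathbb{R}^2\otimes\dots\otimes\mathbb{R}^2$.
Rows and columns of $2\times2$ matrices are indexed by $0$ and $1$.

\begin{proof}[Proof of Lemma~\ref{l:thin}]
The equations \eqref{eq:thin} say that $\chi=(\mathbf{R}_1\otimes\dots\otimes\mathbf{R}_k)z$, where
\[
\mathbf{R}_j=\begin{pmatrix}1&0\\1-r_j&r_j\end{pmatrix}.
\]
These matrices are invertible, so $z$ exists and is unique.
The coefficients in \eqref{eq:thin} sum to $1$ and $\Delta$ is closed under taking subsets.
By induction on $|W|$ this gives $z(W)=1$ for $W\in\Delta$.

Let $W\notin\Delta$ and choose a minimal omitted interaction $C\subseteq W$.
Apply $\mathbf{R}_j$ to $z$ in the coordinates $j\in C$ only, and call the result $y$.
Then
\[
y(W)=\sum_{U\subseteq C}\br^U(1-\br)^{C\setminus U}z((W\setminus C)\cup U).
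\]
The same vector $y$ is obtained by applying $\mathbf{R}_j^{-1}$ to $\chi$ in the coordinates $j\notin C$.
So $y(W)$ is a linear combination of values $\chi(T)$ with $T\cap C=W\cap C=C$.
None of these sets $T$ is in $\Delta$, and therefore $y(W)=0$.
In the displayed sum the term $U=C$ is $\br^Cz(W)$, and the other coefficients are positive with sum $1-\br^C$.
It follows that
\[
|z(W)|\le\frac{1-\br^C}{\br^C}\,\max_{W'\subsetneq W}|z(W')| .
\]
The factor is at most $1$ if $\br^C\ge1/2$, and less than $1$ if $\br^C>1/2$.
Both assertions follow by induction on $|W|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:product}]
The Lagrange polynomials of $\xi_\Delta$ are given by Möbius inversion (cf.\ \cite[Lemma~3.10]{KOS16}),
\begin{equation}\label{eq:lagrange}
L_S(\bx)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\chi(T)\,\bx^T .
\end{equation}
Indeed, at $\one_U$ with $U\in\Delta$ the right-hand side is $\sum_{S\subseteq T\subseteq U}(-1)^{|T\setminus S|}$, which is $1$ for $U=S$ and $0$ otherwise.
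For $S\notin\Delta$ the right-hand side of \eqref{eq:lagrange} vanishes identically, so the sum in \eqref{eq:sens} may be extended over all subsets.
Put
\[
\mathbf{A}_j=\theta_j^{x_j/2}\begin{pmatrix}1&-x_j\\0&\theta_j^{-1/2}x_j\end{pmatrix}.
\]
The entry $(S,T)$ of $\mathbf{A}_1\otimes\dots\otimes\mathbf{A}_k$ is $(\lambda(\bx)/\lambda(\one_S))^{1/2}(-1)^{|T\setminus S|}\bx^T$ if $S\subseteq T$, and $0$ otherwise.
With $z$ from Lemma~\ref{l:thin} we obtain
\[
\varphi(\bx;\xi_\Delta)=\|(\mathbf{A}_1\otimes\dots\otimes\mathbf{A}_k)\chi\|^2
=z^\top(\mathbf{G}_1\otimes\dots\otimes\mathbf{G}_k)z ,
\]
where $\mathbf{G}_j=(\mathbf{A}_j\mathbf{R}_j)^\top\mathbf{A}_j\mathbf{R}_j$.

Next we dominate each $\mathbf{G}_j$ by a diagonal matrix.
This step is an elementary two-dimensional instance of Pietsch domination for $2$-summing operators \cite{Piet67}.
Let $\mathbf{b}_{j0}$ and $\mathbf{b}_{j1}$ be the columns of $\mathbf{A}_j\mathbf{R}_j$, and set
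\[
g_j=\mathbf{b}_{j0}^\top\mathbf{b}_{j1},\qquad
d_{ji}=\|\mathbf{b}_{ji}\|^2+|g_j|,\qquad
\mathbf{D}_j=\mathrm{diag}(d_{j0},d_{j1}).
\]
Both $\mathbf{G}_j$ and
\[
\mathbf{D}_j-\mathbf{G}_j=\begin{pmatrix}|g_j|&-g_j\\-g_j&|g_j|\end{pmatrix}
\]
are positive semidefinite.
Since Kronecker products of positive semidefinite matrices are positive semidefinite, we may replace the factors $\mathbf{G}_j$ by $\mathbf{D}_j$ one at a time.
By Lemma~\ref{l:thin},
\begin{equation}\label{eq:diag}
\varphi(\bx;\xi_\Delta)\le\sum_W z(W)^2\prod_{j\in W}d_{j1}\prod_{j\notin W}d_{j0}\le\prod_{j=1}^k(d_{j0}+d_{j1}).
\end{equation}
Here $d_{j0}+d_{j1}$ is the larger of the two numbers $\|\mathbf{b}_{j0}\pm\mathbf{b}_{j1}\|^2$.
Furthermore,
\[
\mathbf{b}_{j0}+\mathbf{b}_{j1}=\mathbf{A}_j(1,1)^\top,\qquad
\mathbf{b}_{j0}-\mathbf{b}_{j1}=\mathbf{A}_j(1,1-2r_j)^\top,
\]
and $\|\mathbf{A}_j(1,s)^\top\|^2=h_j(x_j,s)$.
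This proves \eqref{eq:product}.

Finally, let $\bx\in\cX_U$.
Then $d_{j1}>0$ for $j\in U$ and $d_{j0}=1$ for $j\notin U$, so $z(U)^2$ has a positive coefficient in \eqref{eq:diag}.
If $U\notin\Delta$ and \eqref{eq:half} holds strictly, then $z(U)^2<1$, and the second inequality in \eqref{eq:diag} is strict.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:onedim}]
Consider the functions
\[
u(x)=e^{2x}-(1-x)^2-e^2x^2\qquad\text{and}\qquad v(x)=e^x-1-(e-2)x-x^2 .
\]
Each has a positive third derivative and hence at most three real zeros, counted with multiplicity.
Each vanishes at $0$, and each vanishes together with its derivative at $1$.
So there are no further zeros, and there is no change of sign at $1$.
As both functions are positive for large $x$, they are positive on $(0,1)\cup(1,\infty)$.

The first assertion follows from $h_j(x,1)=1-e^{-2x}u(x)$.
For the second, note that $1-2r_j=-0.69$, that $0.69<e-2$, and that $0.69^2(1+e^2)<0.4761\cdot8.39<4$.
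For $x>0$ this gives
\begin{align*}
e^{2x}h_j(x,-0.69)&=1+0.69\cdot2x+0.69^2(1+e^2)x^2\\
&<1+(e-2)\,2x+(2x)^2=e^{2x}-v(2x)\le e^{2x},
\end{align*}
while $h_j(0,-0.69)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:five}]
Let $n=|C|$.
At $\bx=t\one_C$ only subsets of $C$ contribute to \eqref{eq:lagrange}, and all of them except $C$ itself lie in $\Delta$.
Hence $L_S(t\one_C)=0$ for $S\not\subseteq C$, and
\[
L_S(t\one_C)=t^{|S|}\big((1-t)^{n-|S|}-(-t)^{n-|S|}\big),\qquad S\subseteq C .
\]
We insert this into \eqref{eq:sens}, expand the squares and use the binomial theorem.
The result is
\[
\varphi(t\one_C;\xi_\Delta)=a^n-2b^n+c^n ,
\]
where
\[
a=\frac{e^2t^2+(1-t)^2}{e^{2t}},\qquad
b=\frac{e^2t^2-t(1-t)}{e^{2t}},\qquad
c=\frac{e^2t^2+t^2}{e^{2t}} .
\]
For $t=1$ and $n\ge6$ the value is $(1+e^{-2})^n-1>(9/8)^6-1>1$.

For $t=0.85$ the bounds $7.38905<e^2<7.38906$ and $5.47394<e^{1.7}<5.47395$ yield $a>0.9793$, $0<b<0.9520$ and $c>1.1072$.
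Therefore
\[
a^5-2b^5+c^5>0.9006-2\cdot0.7820+1.6639=1.0005>1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
After scaling we may assume $\beta_0=0$ and $\beta_1=\dots=\beta_k=-2$.
Let $\brho$ be the vector of the $\rho_S$, each restricted to $[0,1]$.
Write $\bx_S(\brho)$ for the support points of the corner design and $\varphi_{\brho}$ for its sensitivity function.
By Lemma~\ref{l:class} the support points, and with them the coefficients of the Lagrange polynomials, are continuous in $\brho$.
Hence $\varphi_{\brho}(\bx)$ and its derivatives with respect to $\bx$ are jointly continuous in $(\bx,\brho)$.

In case (b) the strict inequality of Lemma~\ref{l:five} persists for small $\brho$.
Then the corner design is not optimal, and by Lemma~\ref{l:class} neither is any other design in $\Xi_\Delta$.

In case (a) we show that $\varphi_{\brho}<1$ outside the support for small $\brho$.
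We begin near a point $\one_S=\bx_S(\mathbf{0})$, $S\in\Delta$.
For $T\ne S$ the square $L_T^2$ vanishes at $\one_S$ together with its gradient.
For $j\notin S$ formula \eqref{eq:lagrange} gives $\partial_jL_S(\one_S)=-\chi(S\cup\{j\})$, so that
\[
\partial_j\varphi_{\mathbf{0}}(\one_S)=-2-2\chi(S\cup\{j\})<0 .
\]
On $\cX_S$ formula \eqref{eq:lagrange} reduces to $L_T(\bx)=\bx^T(1-\bx)^{S\setminus T}$ for $T\subseteq S$ and to $0$ otherwise.
Thus $\varphi_{\mathbf{0}}(\bx)=\prod_{j\in S}h_j(x_j,1)$ on $\cX_S$.
At $x_j=1$ each factor has value $1$, first derivative $0$ and second derivative $-2+2e^{-2}<0$.
The Hessian of $\varphi_{\mathbf{0}}$ with respect to the variables in $S$ is therefore negative definite at $\one_S$.

By continuity there is a $\gamma\in(0,1/2)$ such that, for all sufficiently small $\brho$ and all $S\in\Delta$, the box
\[
B_S=\{\bx\in[0,\infty)^k;\ \|\bx-\one_S\|_\infty<\gamma\}
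\]
contains $\bx_S(\brho)$, and throughout $B_S$ we have $\partial_j\varphi_{\brho}<0$ for $j\notin S$ and a negative definite Hessian with respect to the variables in $S$.

For any $\brho$, the restriction of $L_S$ to the closure of $\cX_S$ is a multiple of $\bx^S$.
This follows from the triangular form of $\mathbf{F}$, because the restriction is a combination of the monomials $\bx^T$, $T\subseteq S$, and vanishes at $\bx_T(\brho)$ for all $T\subsetneq S$.
The term with index $S$ in \eqref{eq:sens} is thus proportional to $(\bx^S)^2\lambda(\bx)$ on $\cX_S$ and is maximal at $\bx_S(\brho)$.
All other terms have vanishing gradient there.
So $\bx_S(\brho)$ is a critical point of the strictly concave restriction of $\varphi_{\brho}$ to $B_S\cap\cX_S$, and hence its unique maximizer, with value $1$.
For $\bx\in B_S\setminus\cX_S$, setting the coordinates outside $S$ to zero strictly increases $\varphi_{\brho}$.
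Consequently $\varphi_{\brho}<1$ on $B_S\setminus\{\bx_S(\brho)\}$.

It remains to consider settings outside these boxes.
Since the interactions are synergetic, $\lambda(\bx)\le\exp(-2\|\bx\|_1)$, and \eqref{eq:sens} gives
\[
\varphi_{\brho}(\bx)\le\kappa\,(1+\|\bx\|_1)^{2k}\exp(-2\|\bx\|_1)
\]
with a constant $\kappa$ independent of $\brho$.
So there is an $R$, independent of $\brho$, with $\varphi_{\brho}(\bx)<1$ for $\|\bx\|_1>R$.
The settings with $\|\bx\|_1\le R$ outside all $B_S$ form a compact set.
On this set $\varphi_{\mathbf{0}}<1$ by \eqref{eq:strict}, and hence $\varphi_{\brho}<1$ for small $\brho$.
Optimality and uniqueness now follow as stated in Section~\ref{s:information}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:binary}]
We may assume $\beta_0=0$ and put $\theta_j=\exp(\beta_j)$.
Clearly (b) implies (a).

For a minimal omitted interaction $C$, formula \eqref{eq:lagrange} gives $L_S(\one_C)=\pm1$ for $S\subsetneq C$ and $L_S(\one_C)=0$ otherwise.
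At vanishing interactions we get
\[
\varphi(\one_C;\xi_\Delta)=\sum_{S\subsetneq C}\ \prod_{j\in C\setminus S}\theta_j=\prod_{j\in C}(1+\theta_j)-1 .
\]
Hence (a) implies (c).

Now assume (c).
Then \eqref{eq:half} holds for $r_j=1/(1+\theta_j)$.
We have $h_j(0,s)=1$ for all $s$, $h_j(1,1)=1$, and
\[
h_j(1,1-2r_j)=4\theta_jr_j^2+(1-2r_j)^2=1+4r_j\big((1+\theta_j)r_j-1\big)=1 .
\]
By Lemma~\ref{l:product}, $\varphi(\one_U;\xi_\Delta)\le1$ for all $U$ when the interactions vanish.
The polynomials $L_S$ do not depend on $\bbeta$, and $L_S(\one_U)=0$ unless $S\subseteq U$.
For $S\subseteq U$ the ratio
\[
\frac{\lambda(\one_U)}{\lambda(\one_S)}=\exp\Big(\sum_{T\in\Delta,\ T\subseteq U,\ T\not\subseteq S}\beta_T\Big)
\]
can only decrease when the interaction effects are lowered from $0$.
By \eqref{eq:sens}, $\xi_\Delta$ is therefore optimal for all $\beta_S\le0$.

To prove uniqueness, let $\xi$ be any optimal design, so that $\bM(\xi)=\bM(\xi_\Delta)$.
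For a minimal omitted interaction $C$ and $j\in C$, both $C\setminus\{j\}$ and $\{j\}$ lie in $\Delta$.
The corresponding entry of the information matrix is $\int\lambda(\bx)\bx^C\xi(\mathrm{d}\bx)$, and it vanishes because it does so for $\xi_\Delta$.
Thus $\xi$ has no mass at any $\one_U$ with $U\notin\Delta$.
By \eqref{eq:det} its weights are equal, and $\xi=\xi_\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:eff}]
Let $\theta=e^{-2}$, and define $w$ by $wk=p^{-1}\sum_{S\in\Delta}|S|$.
By \eqref{eq:det}, $\det\bM(\xi_\Delta)^{1/p}=\theta^{wk}/p$.
We compare $\xi_\Delta$ with the product design $\eta$ on $\{0,1\}^k$ under which each variable is active with probability $w$.
Put $Z=1-w+w\theta$ and $\mu=w\theta/Z$.
The functions $\prod_{j\in S}(x_j-\mu)$, $S\in\Delta$, arise from $\bff$ by a triangular transformation with unit diagonal.
They are orthogonal with respect to $\lambda\,\mathrm{d}\eta$, with squared norms $Z^k(\mu(1-\mu))^{|S|}$.
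Hence
\[
\det\bM(\eta)^{1/p}=Z^k\big(w(1-w)\theta/Z^2\big)^{wk},
\]
and
\[
\mathrm{eff}_D(\xi_\Delta)^{1/k}\le\frac{1}{p^{1/k}\,w^w(1-w)^{1-w}}\Big(1+\frac{w\theta}{1-w}\Big)^{-(1-2w)} .
\]
For $1\le i\le\delta k$ we have $\binom{k}{i-1}/\binom{k}{i}\le\delta/(1-\delta)<1$.
So $\lfloor\delta k\rfloor-wk$ and $p/\binom{k}{\lfloor\delta k\rfloor}$ remain bounded as $k\to\infty$.
It follows that $w\to\delta$ and, by Stirling's formula, $p^{1/k}\to\delta^{-\delta}(1-\delta)^{-(1-\delta)}$.
The first factor in the bound tends to $1$, which proves the claim.
\end{proof}

\end{document}
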